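# Average VC Dimension per Example and the Learning Curve of Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertoni, Campadelli, Morpurgo and Panizza characterized polynomial uniform convergence through $M(t)$, the expected Vapnik-Chervonenkis dimension of a family on a random $t$-sample, divided by $t$. We ask when $M(t)$ has the order of $R(t)$, the minimax expected error from $t$ noise-free examples for a learner who knows the distribution. Consider all linear threshold functions of an arbitrary finite set of features. We prove that $cM(t)\le R(t)\le M(t)$, with an absolute constant $c>0$, whenever no line through the origin of the feature space has probability above $c/t$. For every distribution, $M(t)$ is at most $8\pi$ times the average of $R(0),\dots,R(t-1)$. For these families, polynomial-sample learnability is therefore equivalent to polynomial uniform convergence. We also obtain that learning halfspaces of $\mathbb R^d$, $d\ge2$, to a small error $\varepsilon$ takes $\Omega(d/\varepsilon)$ examples under every density.

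## 1 INTRODUCTION

In the distribution-dependent version of PAC learning [Valiant, 1984], the learner knows the law of the examples. The necessary sample size can be estimated from covers, but the upper and lower estimates differ by a factor $1/\varepsilon$ [Benedek & Itai, 1991]. Another parameter, the average Vapnik-Chervonenkis dimension per example $M$, was introduced in [Bertoni et al., 1991]. There it was shown that polynomial decay of $M$ characterizes polynomial uniform convergence and suffices for learning. The converse was left open; see also [Bertoni et al., 1992].

For arbitrary families the converse fails. Under the uniform distribution on $\{0,1\}^n$, the sets of at most $2^{n/2}$ points shatter all samples of polynomial size. Yet they are learned by answering the empty set if $\varepsilon\ge2^{-n/2}$, and by memorizing otherwise.

Here we ask for much more than the converse, for a natural class of families: *is $M(t)$ the optimal error itself, up to a constant factor, at each sample size?* We prove that it is for linear threshold functions, in every dimension and under every distribution without heavy atoms.

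For halfspaces under a density, $M(t)=\min(1,d/t)$. The corresponding lower bound of $\Omega(d/\varepsilon)$ examples was proved for the uniform distribution on the sphere in [Long, 1995]. Bounds of this type were later obtained for log-concave and $s$-concave distributions [Balcan & Long, 2013; Balcan & Zhang, 2017]. As far as we know, the bound is new for general densities, and no characterization was available for distributions that charge subspaces.

The result also bears on whether knowing the distribution helps, a question raised in [Ben-David et al., 2008]. In general the gain in sample size is at most of the order of the VC dimension [Darnstädt et al., 2013], and this order can be attained [Golovnev et al., 2019]. In our setting the gain in error is bounded by an absolute constant.

Section 2 fixes the notation and quotes known results. Section 3 states the main theorem, and section 4 proves it. Section 5 derives sample size bounds.

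## 2 DEFINITIONS AND KNOWN RESULTS

Let $F$ be a family of events in a probability space $(X,P)$. We identify events with functions $X\to\{-1,1\}$. All maps are taken to be measurable.

For independent points $x_1,\dots,x_t$ with law $P$, let $C^{(t)}$ be the largest size of a subset of them shattered by $F$, and put
$$M(t)=E\,C^{(t)}/t .$$
This function is nonincreasing in $t$.

A *rule* maps a sample labelled by a target $f\in F$ to an arbitrary event $g$. It may be randomized and may depend on $P$. The *learning curve* is
$$R(t)=\inf_{\text{rules}}\ \sup_{f\in F}\ E\,P(g\ne f),\qquad t\ge0 .$$

For a sequence $\{(X_n,P_n,F_n)\}_{n\ge1}$ with $X_n=\{0,1\}^n$, we write $M(n,t)$ and $R(n,t)$. The sequence has *polynomial uniform convergence* if, with probability at least $1-\delta$, a sample of size polynomial in $n,1/\varepsilon,1/\delta$ puts every relative frequency within $\varepsilon$ of its probability. It is *polynomial-sample learnable* if $R(n,t)\le\varepsilon$ once $t$ exceeds a polynomial in $n,1/\varepsilon$. By Markov's inequality, this agrees with the usual $(\varepsilon,\delta)$ definition.

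**Theorem 2.1** [Bertoni et al., 1991]. *Polynomial uniform convergence holds iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$.*

**Theorem 2.2** [Haussler et al., 1994]. *There is a rule, independent of $P$, with the following property. For any target and any $t+1$ points, the number of points it misclassifies when trained on the other $t$ is at most the VC dimension of $F$ on these points.*

Averaging over the sample gives $R(t)\le M(t+1)\le M(t)$.

**Theorem 2.3** [Pajor, 1985]. *A family of subsets of a finite set shatters at least as many sets as it has members.*

The last result goes back to [Tyler, 1987] and [Forster, 2002]. The form for general measures is contained in [Böröczky et al., 2015].

**Theorem 2.4** *Let $Q$ be a distribution on $\mathbb R^r\setminus\{0\}$ such that $Q(L)<\dim L/r$ for every proper nonzero subspace $L$. Then there is an invertible matrix $A$ such that $E(u\cdot Ax/\|Ax\|)^2=1/r$ for all unit vectors $u$.*

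## 3 THRESHOLD FAMILIES

**Definition 3.1** *The threshold family of a feature map $\varphi:X\to\mathbb R^d\setminus\{0\}$ consists of all events $f_w=\{x: w\cdot\varphi(x)>0\}$, $w\in\mathbb R^d$.*

Perceptrons and polynomial threshold functions are examples. On $\{0,1\}^n$ the dimension $d$ may be exponential in $n$. In linear expressions we write $x$ for $\varphi(x)$, and for a subspace $L$ we write $P(L)$ for $P(\varphi(x)\in L)$. A *line* is a one-dimensional subspace.

**Lemma 3.1** *Let $W$ be a subspace of $\mathbb R^d$ and $w_0\in\mathbb R^d$. A finite set of points is shattered by $\{f_w:w\in w_0+W\}$ iff their orthogonal projections on $W$ are linearly independent. In particular, $C^{(t)}$ is the rank of the sample.*

*Proof.* If the projections are independent, the values $w\cdot x_i$ can be prescribed freely. Otherwise there are coefficients $c_i$, one of them positive, such that $\sum c_i\,w\cdot x_i$ is constant on $w_0+W$. A $w$ selecting exactly the points with $c_i>0$ makes this constant positive. A $w$ selecting exactly those with $c_i<0$ makes it nonpositive. So one of the two labellings is missing. □

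Our main result is the following.

**Theorem 3.1** *There is an absolute constant $c>0$ such that, for every threshold family, every $P$ and every $t\ge1$:*

*(a)* $\displaystyle R(t)\le M(t)\le\frac{8\pi}{t}\sum_{s=0}^{t-1}R(s)$;

*(b) if every line has probability at most $c/t$, then $R(t)\ge c\,M(t)$.*

Part (a) already settles the converse for threshold families, with no loss in the exponent.

**Theorem 3.2** *Let each $F_n$ be a threshold family, and let the $P_n$ be arbitrary. Then polynomial-sample learnability is equivalent to polynomial uniform convergence. Moreover, for each $\beta\in(0,1)$,*
$$M(n,t)=O(n/t^\beta)\iff R(n,t)=O(n/t^\beta).$$

*Proof.* The displayed equivalence follows from (a), since $R(n,0)\le1$ and $\sum_{1\le s<t}s^{-\beta}\le t^{1-\beta}/(1-\beta)$.

Learnability means that $R(n,t)\le(an^b/t)^\gamma$ for some $a,b,\gamma>0$. As $R\le1$, we may decrease $\gamma$ until $\gamma<1$ and $b\gamma\le1$. So learnability is equivalent to $R(n,t)=O(n/t^\beta)$ for some $\beta\in(0,1)$, and Theorem 2.1 applies. □

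Neither the hypothesis in (b) nor the restriction $\beta<1$ can be dropped. Give the points of $\{0,1\}^n$ linearly independent features and probabilities $1/2,1/4,1/8,\dots$, the last point taking the remainder. Memorizing gives $R(n,t)=O(1/t)$. On the other hand, $tM(n,t)$ is the expected number of distinct sample points, which has order $\min(\log t,2^n)$ for $t\ge2$.

## 4 PROOF OF THE MAIN THEOREM

The inequality $R(t)\le M(t)$ was noted in section 2. For the other inequalities we split $P$ into levels to which Theorem 2.4 applies. This is the usual filtration by densest subspaces; a related decomposition is used in [Diakonikolas et al., 2021].

Put $U_0=\{0\}$. While $P(U_{j-1})<1$, choose a subspace $U_j\supsetneq U_{j-1}$ maximizing
$$\mu_j=\frac{m_j}{r_j},\qquad m_j=P(U_j\setminus U_{j-1}),\qquad r_j=\dim U_j-\dim U_{j-1},$$
and of largest dimension among the maximizers. The maximum exists because $P(U)$ is upper semicontinuous on each Grassmannian. Maximality gives $\mu_1\ge\mu_2\ge\cdots$. The *level* $Y_j$ is the set of points with features in $U_j\setminus U_{j-1}$, and $Q_j$ is $P$ conditioned on $Y_j$.

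The rank of a sample is at most $\dim U_J$ plus the number of its points outside $U_J$. Hence, for every $J\ge0$,
$$tM(t)\le\sum_{j\le J}r_j+t\sum_{j>J}m_j. \tag{1}$$

Project $Q_j$ orthogonally on $E_j=U_j\cap U_{j-1}^\perp$. By maximality, each subspace $L\subseteq E_j$ receives mass at most $\dim L/r_j$. The equal mixture of this projection with the uniform measure on the sphere of $E_j$ therefore satisfies the hypothesis of Theorem 2.4. We obtain a linear map $B_j:\mathbb R^d\to\mathbb R^{r_j}$, vanishing on $E_j^\perp$, such that the unit vectors $\bar x=B_jx/\|B_jx\|$, $x\in Y_j$, satisfy
$$\int(u\cdot\bar x)^2\,dQ_j(x)\le 2/r_j\qquad\text{whenever }\|u\|=1. \tag{2}$$

We first treat the levels that a sample is too small to span.

**Lemma 4.1** *For every $s\ge0$, $\ R(s)\ge\frac1{2\pi}\sum_{j:\,4s\mu_j\le1}m_j$.*

*Proof.* Let $\gamma_j\in\mathbb R^{r_j}$ be independent standard Gaussian vectors, and label $x\in Y_j$ by the sign of $\gamma_j\cdot\bar x$. With $w=\sum_j N^jB_j^{T}\gamma_j$, the probability that $f_w$ disagrees with this labelling at a random point tends to $0$ as $N\to\infty$. The expected errors of a rule on the two random targets differ by at most $s+1$ times that probability. So we may work with the limiting labelling.

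Consider a test point $x\in Y_j$. Reveal to the learner all $\gamma_l$ with $l\ne j$, and the values $\gamma_j\cdot\bar x_i$ at the sample points in $Y_j$. Let $\alpha$ be the length of the projection of $\bar x$ on the span of these $\bar x_i$. Then
$$\gamma_j\cdot\bar x=\alpha Z_1+\sqrt{1-\alpha^2}\,Z_2,$$
where $Z_1,Z_2$ are independent standard Gaussians, $\alpha Z_1$ is known, and $Z_2$ is independent of everything revealed. The best prediction errs with probability $\arccos(\alpha)/\pi\ge(1-\alpha^2)/\pi$.

The expected number of sample points in $Y_j$ is $sm_j$. By (2), $E\alpha^2\le2s\mu_j$, which is at most $1/2$ on the levels in the sum. □

Summing over $s$, we get
$$\sum_{s=0}^{t-1}R(s)\ge\frac1{2\pi}\sum_jm_j\min\Big(t,\frac1{4\mu_j}\Big)\ge\frac1{8\pi}\sum_j\min(tm_j,r_j).$$
The last sum is the right side of (1) when $J$ is the number of levels with $\mu_j\ge1/t$. This proves part (a).

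For part (b) we follow the plan of [Long, 1995]. We build a random target that is unlikely to be close to any given hypothesis, and compare this probability with the number of labellings of the sample. Since $P$ has no regularity, the boundary of our target will pass through points drawn from $P$ itself.

Fix $K=544$. Given $a:X\to\mathbb R^k$, call a $k$-tuple $S=(x_1,\dots,x_k)$ *regular* if
$$|\det(a(x_1),\dots,a(x_k))|\ge K^{-k},\qquad\Big\|\sum u_ia(x_i)\Big\|\le K\sqrt k\quad\text{for all }u\in[-1,1]^k.$$
The next lemma combines a volume estimate with the sampling method of [Clarkson & Shor, 1989].

**Lemma 4.2** *Let $Q$ be a distribution on $X$, let $b:X\to\mathbb R$ and $g:X\to\{-1,1\}$, and put $h_\theta(x)=b(x)+\theta\cdot a(x)$. For a regular $S$, let $\theta_S$ be the unique $\theta$ such that $h_\theta$ vanishes on $S$, and let*
$$D(S)=Q\{x:g(x)h_{\theta_S}(x)\le0\}.$$
*Then, for every $\varepsilon>0$,*
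$$Q^k\{S\text{ regular},\ D(S)\le\varepsilon\}\le(80K^2\varepsilon)^k.$$

*Proof.* Let $p$ be the left side. We may assume $\varepsilon\le1/2$. Draw $N=k+\lceil k/\varepsilon\rceil$ independent points from $Q$. Call a set $I$ of $k$ indices *exposed* if its points form a regular tuple and $g(x_i)h_{\theta_I}(x_i)>0$ for all $i\notin I$. The expected number of exposed sets is at least
$$\binom Nk\,p\,(1-\varepsilon)^{N-k}\ge p\,(16\varepsilon)^{-k}.$$

To an exposed set $I$ attach the open parallelepiped
$$\Pi_I=\Big\{\sum_{i\in I}u_i\,g(x_i)a(x_i):0<u_i<1\Big\}.$$
If $v\in\Pi_I$, then $v\cdot(\theta-\theta_I)=\sum_{i\in I}u_ig(x_i)h_\theta(x_i)$. Hence $\theta_I$ is the unique minimizer of $v\cdot\theta$ on the polyhedron
$$\{\theta:g(x_i)h_\theta(x_i)\ge0\text{ for all }i\le N\}.$$
Also, $I$ is exactly the set of constraints that are tight at $\theta_I$. So $v$ determines $I$, and the sets $\Pi_I$ are disjoint.

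Each $\Pi_I$ has volume at least $K^{-k}$. All lie in the ball of radius $K\sqrt k$, whose volume is at most $(K\sqrt{2\pi e})^k$. There are thus at most $(5K^2)^k$ exposed sets, and the lemma follows. □

The quantity $D(S)$ includes the mass of the boundary itself. We therefore need many regular tuples whose span has small probability. We use the fact that three dependent vectors contain a correlated pair, while (2) makes correlated pairs rare. This idea appears in [Dvir et al., 2014].

**Lemma 4.3** *Fix a level and drop its index. Suppose that $Q$ gives each line mass at most $\eta$, where $\eta>0$, and put $k=\lceil r/5000\rceil$. There are a $k\times r$ matrix $G$ and a distribution $\lambda\le8^kQ^k$ on $k$-tuples such that $\lambda$-almost every $S$ is regular for $a(x)=G\bar x$ and satisfies $Q(\operatorname{span}S)\le2k\eta$.*

*Proof.* We choose the points one at a time, then choose $G$.

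*Step 1: a potential.* Let $V\subseteq\mathbb R^d$ be the span of the points chosen so far, and let $\rho(y)$ be the component of $\bar y$ orthogonal to $B(V)$. For $y\notin V$ put $[y]=\operatorname{span}(V,y)\setminus V$ and
$$\psi(y)=\min\Big\{1,\ 2\big(1-\|\rho(y)\|^2\big)+\frac{Q([y])-Q(\operatorname{span}y)}{\eta}\Big\}.$$
For $y\in V$ put $\psi(y)=1$. Initially $\psi=0$, and $\psi$ can only increase as $V$ grows. Let $\Psi=\int\psi\,dQ$.

Call $y$ *active* if $\psi(y)<1$. The active points have mass at least $1-\Psi$, and each satisfies $\|\rho(y)\|^2>1/2$ and $Q([y])\le2\eta$.

Call two points *correlated* if their vectors $\rho$ are nonzero and the cosine of their angle has absolute value at least $1/2$. An active $x$ correlated with $z$ satisfies $(\bar x\cdot\rho(z)/\|\rho(z)\|)^2\ge1/8$. By (2), for every $z$,
$$Q\{x\text{ active and correlated with }z\}\le16/r. \tag{3}$$

*Step 2: the cost of one point.* Let $\Delta(x)$ be the increase of $\Psi$ when $x$ is added to $V$. We claim that
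$$\int_{x\text{ active}}\Delta(x)\,dQ(x)\le276/r. \tag{4}$$
The value $\psi(y)$ can change only for active $y$. By (3), correlated pairs $(x,y)$ contribute at most $16/r$.

Now let $x,y$ be active and uncorrelated. Put
$$L(x,y)=\operatorname{span}(V,x,y)\setminus V,\qquad q=Q(L(x,y)),\qquad e=Q\big(L(x,y)\setminus([x]\cup[y])\big).$$
Adding $x$ increases $Q([y])$ by $e$. So it increases $\psi(y)$ by at most
$$2\big(\bar y\cdot\rho(x)/\|\rho(x)\|\big)^2+\min(1,e/\eta).$$
By (2), the first term contributes at most $4/r$.

For the second term we may assume $q>0$, and then $\min(1,e/\eta)\le8e/q$. This is clear if $q\le8\eta$, and otherwise $e\ge q-4\eta>q/2$.

Let $z$ be a point counted in $e$. Then $\rho(z)$ is a nonzero vector in the plane of $\rho(x)$ and $\rho(y)$. Among three lines in a plane, two meet at an angle of at most $60^\circ$. Hence $z$ is correlated with $x$ or with $y$.

In the first case we use $L(x,z)=L(x,y)$. For fixed $x$ and $z$, the possible points $y$ lie in $L(x,z)$, so the integral of $1/q$ over them is at most $1$. By (3), this case contributes at most $16/r$ to the integral of $e/q$. The other case is symmetric.

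The total is at most $(16+4+8\cdot32)/r$, which proves (4).

*Step 3: the tuple.* Call $x$ *admissible* if it is active and $\Delta(x)\le1104/r$. If $\Psi\le1/4$, then (4) and Markov's inequality show that the admissible points have mass at least $1/2$. After at most $k-1<r/5000$ admissible choices we still have $\Psi<1/4$.

Draw $x_1,\dots,x_k$ in turn from $Q$ conditioned on admissibility. Their law $\lambda_0$ is at most $2^kQ^k$. Each point adds mass at most $2\eta$ to the span, so $Q(\operatorname{span}S)\le2k\eta$. The parallelepiped generated by the $\bar x_i$ has $k$-dimensional volume at least $2^{-k/2}$.

We can generate $\lambda_0$ from an independent $Q$-sequence $y_1,y_2,\dots$ by skipping inadmissible terms. The expected number of terms read is at most $2k$, so $8k$ terms suffice with probability at least $3/4$. By (2) and the symmetrization and contraction inequalities [Vershynin, 2018],
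$$E\sup_{\|v\|\le1}\sum_{i\le8k}|v\cdot\bar y_i|\le8k\sqrt{2/r}+2\sqrt{8k}\le17\sqrt k .$$
Hence, with $\lambda_0$-probability at least $1/2$,
$$\Big\|\sum u_i\bar x_i\Big\|\le68\sqrt k\qquad\text{for all }u\in[-1,1]^k. \tag{5}$$

*Step 4: the matrix.* Let $G$ have independent $N(0,1/k)$ entries. In an orthonormal basis of the span of the $\bar x_i$, it acts as $\Gamma/\sqrt k$, where $\Gamma$ is a standard Gaussian $k\times k$ matrix. Since $E\|\Gamma\|\le2\sqrt k$, we have $\|\Gamma\|\le8\sqrt k$ with probability at least $3/4$.

Next, $|\det\Gamma|$ is a product of independent chi variables $\chi_1,\dots,\chi_k$. By convexity, $E(\chi_i^2/i)^{-1/4}\le E\chi_1^{-1/2}<2$. Markov's inequality gives $|\det\Gamma|\ge64^{-k}\sqrt{k!}$ with probability at least $3/4$.

These two events and (5) make $S$ regular, because $8\cdot68=K$ and $64\sqrt{2e}<K$. So for some fixed $G$ the regular tuples have $\lambda_0$-probability at least $1/4$. Let $\lambda$ be $\lambda_0$ conditioned on them. □

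We now combine the levels. Given $t$, let $J$ be the number of levels with $4t\mu_j>1$, and put
$$k_j=\lceil r_j/5000\rceil,\qquad k=\sum_{j\le J}k_j,\qquad m_*=\sum_{j>J}m_j .$$

**Theorem 4.1** *There is an absolute constant $K_0$ with the following property. Suppose that every line has probability at most $1/(K_0t)$ and that $tm_*<k$. Then for every rule there is a target on which its error from $t$ examples exceeds $k/(K_0t)$ with probability at least $1/2$.*

*Proof.* Put $K_1=640K^2$, $K_0=10^4e^6K_1$ and $T=K_0t$. For $j\le J$, apply Lemma 4.3 with $\eta=1/(Tm_j)$ to obtain $G_j$ and $\lambda_j$. Let $W_j\subseteq E_j$ be the range of $(G_jB_j)^{\mathsf T}$, which has dimension $k_j$, and let $W=W_1+\dots+W_J$.

*Step 1: the target.* Start from a standard Gaussian $w_0\in\mathbb R^d$. For $j=1,\dots,J$, draw $S_j$ from $\lambda_j$, independently of the past. Let $u_j$ be the unique vector of $w_{j-1}+W_j$ orthogonal to $S_j$. Let $\delta_j$ be the largest of $1,1/2,1/4,\dots$ such that
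$$P\{x\in Y_j:0<|u_j\cdot x|\le\delta_j\|x\|\}\le1/T. \tag{6}$$
Put $w_j=u_j+\delta_j\xi_j$, with $\xi_j$ independent and uniform in the unit ball of $W_j$. The target is $f=f_{w_J}$. On $Y_j$ we have $w_J\cdot x=w_j\cdot x$.

For each fixed vector $y\ne0$, we have $w_j\cdot y\ne0$ almost surely. This follows by induction if $y\perp W_j$, and from the choice of $\xi_j$ otherwise.

Now fix $S_j$ and $x\notin\operatorname{span}S_j$. By regularity there is $x'\in\operatorname{span}S_j$ with $x-x'\perp W_j$. Then $u_j\cdot x=w_{j-1}\cdot(x-x')\ne0$ almost surely. By Fubini's theorem, almost surely
$$P\{x\in Y_j:u_j\cdot x=0\}=m_jQ_j(\operatorname{span}S_j)\le2k_j/T. \tag{7}$$
Fix a value of $w_0$ for which (7) holds almost surely for all $j\le J$.

*Step 2: a given hypothesis is rarely close.* Fix $g:X\to\{-1,1\}$ and put
$$D_j=P\{x\in Y_j:g(x)\,u_j\cdot x\le0\}.$$
By (6) and (7), $\sum_jD_j\le P(g\ne f)+3k/T$.

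Condition on everything that precedes $S_j$, and apply Lemma 4.2 to $Q_j$ with $a(x)=G_j\bar x$ and $b(x)=w_{j-1}\cdot x/\|B_jx\|$. Since $\lambda_j\le8^{k_j}Q_j^{k_j}$, the conditional probability of $D_j\le\varepsilon$ is at most $(K_1\varepsilon/m_j)^{k_j}$. The conditional expectation of $e^{-TD_j}$ is therefore at most
$$\int_0^\infty Te^{-T\varepsilon}\Big(\frac{K_1\varepsilon}{m_j}\Big)^{k_j}d\varepsilon=k_j!\Big(\frac{K_1}{Tm_j}\Big)^{k_j}\le\Big(\frac{K_1}{T\mu_j}\Big)^{k_j}.$$
Multiplying these bounds and using Markov's inequality, we get
$$\Pr\{P(g\ne f)\le k/T\}\le e^{4k}\prod_{j\le J}\Big(\frac{K_1}{T\mu_j}\Big)^{k_j}. \tag{8}$$

*Step 3: there are few labellings.* Let $\Lambda$ be the number of labellings of the $t$-sample by vectors in $w_0+W$. By Theorem 2.3 and Lemma 3.1, $\Lambda$ is at most the number of subsets of the sample whose projections on $W$ are independent.

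Suppose such a subset has $n_j$ points in $Y_j$. Since $U_j$ projects into $W_1+\dots+W_j$,
$$n_1+\dots+n_j\le k_1+\dots+k_j\qquad(j\le J).$$
The numbers $z_j=5000\,t\mu_j$, $j\le J$, are nonincreasing and exceed $1$. Summation by parts then gives $\prod_{j\le J}z_j^{k_j-n_j}\ge1$.

Put $z(x)=z_j$ on $Y_j$ for $j\le J$, and $z(x)=1$ elsewhere. Summing $\prod_{j\le J} z_j^{k_j-n_j}$ over all subsets of the sample yields
$$\Lambda\le\prod_{j\le J}z_j^{k_j}\prod_{i=1}^t\Big(1+\frac1{z(x_i)}\Big).$$
Since $tE(1/z)=\sum_{j\le J}r_j/5000+tm_*\le2k$, it follows that
$$E\Lambda\le e^{2k}\prod_{j\le J}(5000\,t\mu_j)^{k_j}. \tag{9}$$

*Step 4: comparison.* The unlabelled sample and the random choices of the rule are independent of $f$. Once they are fixed, the rule has at most $\Lambda$ possible outputs. By (8) and (9), its error is at most $k/T$ with probability at most
$$(5000\,e^6K_1t/T)^k=2^{-k}\le1/2 .$$
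Some fixed target therefore has the stated property. □

Part (b) now follows with $c=1/(10002K_0)$. By (1), $tM(t)\le5000k+tm_*$. If $tm_*\ge k$, Lemma 4.1 gives
$$R(t)\ge\frac{m_*}{2\pi}\ge\frac{M(t)}{10002\pi}.$$
If $tm_*<k$, Theorem 4.1 gives $R(t)\ge k/(2K_0t)\ge cM(t)$. This completes the proof of Theorem 3.1.

## 5 APPLICATIONS TO PAC LEARNING

The rule of Theorem 2.2 does not use $P$. Under the hypothesis of Theorem 3.1(b), its worst-case expected error is nevertheless within an absolute factor of that of the best rule designed for $P$. We give two cases in which the resulting bounds are explicit. All implied constants are absolute.

**Theorem 5.1** *Let $d\ge2$, and let $P$ be a distribution on $\mathbb R^d$ that gives probability $0$ to every hyperplane through the origin. For halfspaces through the origin, $R(t)=\Theta(\min(1,d/t))$. For $\varepsilon$ and $\delta$ below an absolute constant, the optimal sample size for error $\varepsilon$ and confidence $1-\delta$ is*
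$$\Theta\Big(\frac{d+\log(1/\delta)}{\varepsilon}\Big),$$
*whether or not $P$ is known.*

*Proof.* Here $M(t)=\min(1,d/t)$, which gives the first claim. The upper bound on the sample size holds for every class of VC dimension $d$, without knowledge of $P$ [Hanneke, 2016].

For the lower bound, there is a single level, with $r_1=d$. A rule using $t$ examples may be regarded as using $t'=\max(t,d)$. For $\delta<1/2$, Theorem 4.1 gives $\varepsilon>d/(5000K_0t')$. When $\varepsilon\le1/(5000K_0)$ this forces $t'>d$, so $t=t'=\Omega(d/\varepsilon)$.

Finally, rotating $w$ continuously to $-w$ produces two targets at distance $3\varepsilon$. The sample fails to distinguish them with probability $(1-3\varepsilon)^t$. Hence $\delta\ge(1-3\varepsilon)^t/2$, and $t=\Omega(\log(1/\delta)/\varepsilon)$. □

Thus, up to an absolute constant, every density is a worst-case distribution for halfspaces.

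**Theorem 5.2** *Let $P$ be uniform on $\{0,1\}^n$. Let the features be $d$ distinct multilinear monomials in the variables $(-1)^{x_i}$, including the constant and all those of degree one. Then $R(t)=\Theta(\min(1,d/t))$ for $1\le t\le c\,2^n$.*

*Proof.* The features are orthonormal in $L^2(P)$, and $\|\varphi(x)\|^2=d$. Taking the expected squared length of the projection of $\varphi(x)$ on a subspace $L$ gives $P(L)\le\dim L/d$. So there is a single level. Each line has probability at most $2^{-n}$.

The lower bound follows from Lemma 4.1 if $t\le d/4$, and from Theorem 4.1 otherwise. The upper bound follows from $M(t)\le\min(1,d/t)$. □

## 6 CONCLUSIONS AND OPEN PROBLEMS

For threshold families, the parameter that governs polynomial uniform convergence also measures the optimal error of learning. The two agree up to an absolute constant when no line has probability above $c/t$. Under every distribution, they obey the same power laws with exponent in $(0,1)$. These results concern sample size only, and we have not tried to optimize $c$, which our proof makes very small.

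When heavy atoms are present, $R(t)$ can be much smaller than $M(t)$, and its exact order remains to be determined. It is also open whether Theorem 3.1(b) extends to arrangements of pseudohyperplanes, where $C^{(t)}$ is still a rank but the volume argument of Lemma 4.2 is unavailable.

## References

Balcan, M.-F. & Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.

Balcan, M.-F. & Zhang, H. (2017). Sample and computationally efficient learning algorithms under s-concave distributions. *NIPS*.

Ben-David, S., Lu, T. & Pál, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*.

Benedek, G. M. & Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science* 86.

Bertoni, A., Campadelli, P., Morpurgo, A. & Panizza, S. (1991). Polynomial uniform convergence of relative frequencies to probabilities. *NIPS* 4, 904–911.

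Bertoni, A., Campadelli, P., Morpurgo, A. & Panizza, S. (1992). Polynomial uniform convergence and polynomial-sample learnability. *COLT*.

Böröczky, K. J., Lutwak, E., Yang, D. & Zhang, G. (2015). Affine images of isotropic measures. *Journal of Differential Geometry* 99.

Clarkson, K. L. & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Darnstädt, M., Simon, H. U. & Szörényi, B. (2013). Unlabeled data does provably help. *STACS*.

Diakonikolas, I., Kane, D. M. & Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.

Dvir, Z., Saraf, S. & Wigderson, A. (2014). Breaking the quadratic barrier for 3-LCC's over the reals. *STOC*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Golovnev, A., Pál, D. & Szörényi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.

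Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research* 17.

Haussler, D., Littlestone, N. & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks* 6.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM* 27.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
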